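# The Expected Length of a Separation-Preserving Transition of Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving the sites of a least-squares clustering along straight lines, with the cluster sizes fixed, produces a sequence of separable clusterings that differ by cyclical exchanges of items. We ask how long this sequence is when the items are a random sample.

We give an exact formula for the expected number of steps, for any number $n$ of items and $k$ of clusters. It is $n$ times an average of circulations around the cycle formed by a random spanning tree of a power diagram and one additional edge. We deduce that short transitions of large samples take fewer steps, on average, than there are items to be moved. We also show that a full turn of evenly spread sites over a uniform sample from a disk takes $(1+o(1))\,n\ln k$ steps in expectation. For $k=n$, the optimal matching therefore changes about $n\ln n$ times per turn, whereas the worst case is $n(n-1)$.

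## 1 Introduction

In applications such as land consolidation, a clustering that is in use has to be replaced gradually. Borgwardt, Happach and Zirkelbach (2020) showed how to do so while keeping all intermediate clusterings separable. Each step has to be computed and put into practice, so the number of steps is a basic measure of cost. We determine its expectation for random data. We first fix notation, and then describe the question and earlier work.

### 1.1 Linear Transitions of Random Data

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body, and let $\mu$ be a probability measure on $K$ whose density $\rho$ is continuous and positive on $K$. The *items* $x_1,\dots,x_n$ are drawn independently from $\mu$. We fix a *shape* $\kappa=(\kappa_1,\dots,\kappa_k)$ of positive integers with sum $n$, where $k\ge 2$.

A *site vector* $s=(s_1,\dots,s_k)$ consists of distinct points of $\mathbb R^d$. We write $s_{i\ell}=s_i-s_\ell$, and use the same convention for other quantities indexed by clusters.

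**Definition 1 (Least-Squares Assignment).** An *LSA* for $s$ is a partition $(C_1,\dots,C_k)$ of the items that minimizes $\sum_i\sum_{x\in C_i}\|x-s_i\|^2$ subject to $|C_i|=\kappa_i$. Equivalently, it maximizes $\sum_i\sum_{x\in C_i}x^Ts_i$.

**Definition 2 (Power Diagram).** For $\gamma\in\mathbb R^k$ with $\gamma_1=0$, the *power diagram* $(s,\gamma)$ has cells
$$P_i=\{x\in K: x^Ts_{i\ell}\ge\gamma_{i\ell}\text{ for all }\ell\},$$
facets $F_{i\ell}=P_i\cap P_\ell$, and *masses* $p_i=\mu(P_i)$. It *induces* a clustering $C$ if $C_i\subseteq P_i$ for all $i$.

**Definition 3 (Linear Transition).** Let $v=t-s$, and suppose that the sites $s(\lambda)=s+\lambda v$ are distinct for all $\lambda\in[0,1]$. The *linear transition* from $s$ to $t$ is the sequence of LSAs for $s(\lambda)$. A *step* is a change of the LSA. We denote the number of steps by $N$, and the number of item reassignments, summed over all steps, by $M$.

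Almost surely, each step is a *cyclical exchange*: some clusters are arranged in a cycle, and each passes one item to the next. The linear transition is the output of the algorithm of Borgwardt et al. when the initial and target shapes agree. This is the case that we study.

### 1.2 The Length of a Typical Transition

Borgwardt et al. asked for bounds on the number of steps that use the locations of items and sites. They also report a curious experimental finding. On random data, the number of steps always stayed below the number of items whose initial and target clusters differ. The ratios in their Table 2 lie between $0.41$ and $0.61$, for $5$ to $20$ clusters. This leads to our question: *what is the expected number of steps, and which feature of the moving diagram does it measure?*

For two clusters, counting steps is the planar $k$-set problem. Its worst case is superlinear (Tóth 2001) and $O(n^{4/3})$ (Dey 1998), and a power saving for halving lines was recently announced (OpenAI 2026). Bárány and Steiger (1994) proved that the expectation is $O(n)$ for uniform samples from a planar convex body. Leroux and Rademacher (2023) proved $O(n^{5/4})$ for all planar distributions that give no mass to lines. These papers integrate over the line through two sample points, a method that goes back to Rényi and Sulanke (1963). With more clusters, a step may involve any number of items, and it does not determine a unique separating diagram.

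At the other extreme, $k=n$, an LSA is a matching. Bhattacharjee, Campbell and Shome (2026) answered a question of Rote by proving that the optimal matching of two generic planar point sets changes at most $n(n-1)$ times while one set makes a full turn. Their bound is attained when one set is collinear. We know of no average-case result for this problem.

Our contributions are the following.

- Theorem 1 gives $\mathbb EN$ and $\mathbb EM$ exactly, for every $n$, $k$, $d$ and $\kappa$.
- Theorem 2 places the mass swept by the cell boundaries between these two quantities. It proves the experimental finding, in expectation, for short transitions of large samples.
- Theorem 3 gives the asymptotics $n\ln k$ for a full turn of evenly spread sites in a disk, uniformly for all $n\ge k$.

Spanning trees are central to all three results. They are the classical bases of transportation problems, and Caracciolo, Sicuro and Sportiello (2026) conjecture that certain trees built from random planar assignments behave asymptotically like uniform spanning trees. The Dirichlet weights in our formula arise as they do for order statistics and the blocks of Tukey (1947).

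### 1.3 Outline

Section 2 explains the strategy and collects tools. Section 3 proves the exact formula, and Section 4 compares steps with moved items. Section 5 treats rotating sites, using an estimate that is proved in Appendix A. Section 6 lists some open questions.

## 2 The Counting Strategy and Some Tools

We attach to each step one distinguished power diagram, which has exactly $k$ items on its facets. We then count steps by integrating over diagrams, with the cell masses as coordinates. Two determinants appear, and both have a combinatorial meaning.

### 2.1 Power Diagrams with Prescribed Masses

The first tool is linear programming duality.

**Proposition 1 (Aurenhammer, Hoffmann and Aronov 1998).** *For every site vector $s$, some power diagram $(s,\gamma)$ induces a clustering of shape $\kappa$. The clusterings of shape $\kappa$ induced by any such diagram are exactly the LSAs for $s$. Further, for any power diagram, sending $P_i$ to $s_i$ is an optimal transport from $\mu$ to $\sum_ip_i\delta_{s_i}$ for the squared distance.*

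We equip each facet with the measure
$$dw=\frac{\rho(x)}{\|s_{i\ell}\|}\,d\mathcal H^{d-1}(x),$$
and set $w_{i\ell}=w(F_{i\ell})$. If all masses are positive, then $w$-almost every point of a facet lies in exactly two cells. The following facts are standard in semi-discrete transport; see Kitagawa, Mérigot and Thibert (2019), de Gournay, Kahn and Lebrat (2019), and Mérigot and Thibert (2020, Section 4).

**Proposition 2.** *On the set of diagrams with positive masses, the measures $w|_{F_{i\ell}}$ depend weakly continuously on $(s,\gamma)$. The masses are continuously differentiable there, with*
$$\dot p_i=\sum_{\ell\ne i}\int_{F_{i\ell}}(x^T\dot s_{i\ell}-\dot\gamma_{i\ell})\,dw. \tag{1}$$
*For fixed $s$, the map $\gamma\mapsto p$ is a diffeomorphism from this set onto the open probability simplex.*

We may therefore speak of the diagram with sites $s$ and masses $p$.

### 2.2 Trees, Cycles, and Circulations

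Fix such a diagram. A *marker* is a pair $\{i,\ell\}$ together with a point of $F_{i\ell}$. A tuple of markers defines a multigraph on $[k]$, and we call the tuple *connected* if this multigraph is connected.

Connected $(k-1)$-tuples $T$ are spanning trees, and we give them the measure $dT=dw^{k-1}/(k-1)!$. Connected $k$-tuples $U$ have exactly one cycle, possibly of length two, and we give them the measure $dU=dw^k/k!$. Let
$$\tau=\int dT=\sum_{\text{spanning trees}}\ \prod_{\{i,\ell\}\text{ in the tree}}w_{i\ell}.$$
By (1), $-\partial p/\partial\gamma$ is the Laplacian with weights $w_{i\ell}$. The matrix-tree theorem gives
$$dp_2\cdots dp_k=\tau\,d\gamma_2\cdots d\gamma_k. \tag{2}$$

**Definition 4 (Step Rate and Move Rate).** Suppose that the cycle of $U$ visits $i_1,\dots,i_L,i_{L+1}=i_1$, with markers $z_a\in F_{i_ai_{a+1}}$. For site velocities $v$, set
$$\operatorname{len}(U)=L,\qquad \operatorname{circ}(U)=\Big|\sum_{a=1}^L z_a^Tv_{i_ai_{a+1}}\Big|.$$
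The *step rate* and the *move rate* are
$$\Phi(s,v,p)=\frac1\tau\int\operatorname{circ}(U)\,dU,\qquad \Phi^+(s,v,p)=\frac1\tau\int\operatorname{len}(U)\operatorname{circ}(U)\,dU.$$

Deleting a marker $b$ from $U$ leaves a tree exactly when $b$ is on the cycle. Hence, for every nonnegative $f$ that does not depend on the order of $U$,
$$\int\sum_{b\text{ on the cycle of }U}f(U,b)\,dU=\iint f(T+b,b)\,dw(b)\,dT. \tag{3}$$

## 3 An Exact Formula for the Number of Steps

Let $\operatorname{Dir}(\kappa)$ be the Dirichlet distribution on the simplex, with density $(n-1)!\prod_i p_i^{\kappa_i-1}/(\kappa_i-1)!$.

**Theorem 1.** *For every linear transition, and with $p\sim\operatorname{Dir}(\kappa)$,*
$$\mathbb EN=n\,\mathbb E_p\int_0^1\Phi(s(\lambda),v,p)\,d\lambda,\qquad \mathbb EM=n\,\mathbb E_p\int_0^1\Phi^+(s(\lambda),v,p)\,d\lambda.$$

*Proof.* Call $(\lambda,\gamma)$ a *certificate* if the diagram $(s(\lambda),\gamma)$ has the following properties:

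- exactly $k$ items lie in more than one cell;
- each of them lies in exactly two cells, and as markers they are connected;
- exactly $\kappa_i-1$ of the other items lie in $P_i$, for each $i$.

Lemma 1 below shows that, almost surely, steps correspond bijectively to certificates, and that certificates have positive masses. It remains to count certificates.

There are $\binom nk$ choices for the boundary items, say $x_1,\dots,x_k$. Fix their pairs $e_1,\dots,e_k$, which form a connected multigraph, and orient each pair. The boundary items satisfy
$$x_a^Ts_{e_a}(\lambda)=\gamma_{e_a}\qquad(a=1,\dots,k). \tag{4}$$
We parametrize the solutions by $\lambda$, by $\gamma_2,\dots,\gamma_k$, and by $d-1$ coordinates for each $x_a$ in a smoothly moving orthonormal basis of $s_{e_a}(\lambda)^\perp$. These are $dk$ parameters, and we apply the area formula to the map from the parameters to $(x_1,\dots,x_k)$.

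Differentiating (4) shows that the normal component of $dx_a$ is
$$\frac{d\gamma_{e_a}-x_a^Tv_{e_a}\,d\lambda}{\|s_{e_a}(\lambda)\|}.$$
The derivative is thus block triangular, with the identity as its tangential block. Its absolute determinant is $|\det B|/\prod_a\|s_{e_a}(\lambda)\|$. Here row $a$ of $B$ consists of $-x_a^Tv_{e_a}$, followed by the signed incidence vector of $e_a$ on the nodes $2,\dots,k$.

Replace one row belonging to the cycle by the signed sum of all such rows. It becomes $(\pm\operatorname{circ}(U),0,\dots,0)$. The complementary minor is the reduced incidence matrix of a spanning tree, which has determinant $\pm1$. So $|\det B|=\operatorname{circ}(U)$.

The factors $\rho(x_a)/\|s_{e_a}(\lambda)\|$ turn the tangential coordinates into the measure $w$. The other $n-k$ items fall into the cells multinomially. Summing over $e_1,\dots,e_k$ gives
$$\mathbb EN=\binom nk\int_0^1\!\!\int (n-k)!\prod_i\frac{p_i^{\kappa_i-1}}{(\kappa_i-1)!}\;k!\,\tau\,\Phi\;d\gamma\,d\lambda.$$
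By (2), $\tau\,d\gamma=dp$. The remaining factor in front of $\Phi$ is $n$ times the Dirichlet density. This proves the first formula, and weighting each certificate by its cycle length proves the second. ∎

**Lemma 1.** *Almost surely, the LSA is unique except at finitely many $\lambda\in(0,1)$. Each exceptional $\lambda$ is a step and belongs to exactly one certificate, and there are no other certificates. The step is the exchange along the cycle of its certificate, and all masses of a certificate are positive.*

*Proof.* A *labeled cycle* $Z$ consists of distinct clusters $i_1,\dots,i_L$ and distinct items $x_{j_1},\dots,x_{j_L}$, with $L\ge2$. It defines the affine function
$$g_Z(\lambda)=\sum_a x_{j_a}^Ts_{i_ai_{a+1}}(\lambda).$$
Almost surely, all items are interior to $K$ and no $g_Z$ vanishes at $0$ or $1$. Almost surely we also have:

$(*)$ Labeled cycles with different item sets have no common zero in $[0,1]$.

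Indeed, suppose that $Z'$ uses an item that $Z$ does not, and condition on all other items. This fixes the at most one zero of $g_Z$. At that zero, $g_{Z'}$ is a nonconstant affine function of the remaining item.

Consider a certificate. Each cell contains a half-ball around one of its boundary items, so all masses are positive. An induced clustering has shape $\kappa$ exactly when each cluster receives one boundary item. In a connected multigraph with one cycle, there are exactly two ways to match the nodes to incident edges, and they differ along the cycle $Z$. By Proposition 1, these two clusterings are the only LSAs at $\lambda$. Their objective values differ by $\pm g_Z$, which changes sign at $\lambda$. So $\lambda$ is a step of the stated form.

Conversely, suppose that $C\ne C'$ are LSAs at $\lambda$. As their shapes agree, their difference contains a cyclical exchange $Z$. Every diagram inducing $C$ also induces $C'$, so it has the items of $Z$ on the corresponding facets. Summing the facet equations gives $g_Z(\lambda)=0$. In particular, there are finitely many such $\lambda$.

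A diagram induces $C$ exactly when
$$\gamma_i-\gamma_\ell\le\min_{x\in C_i}x^Ts_{i\ell}(\lambda)\qquad\text{for all }i\ne\ell.$$
Regard the right-hand side as the length of an arc from $\ell$ to $i$. This arc is tight exactly when an item of $C_i$ lies in $P_\ell$. Fix a node $i_0$ of $Z$. The system is feasible, so the shortest-path distances from $i_0$ solve it. Up to an additive constant, they are the only solution in which every node can be reached from $i_0$ along tight arcs. Let $\gamma$ be this solution.

Choose a forest of tight arcs directed away from $Z$ that reaches all other nodes. For each chosen arc, choose an item that makes it tight. Together with the items of $Z$, this gives one item from each cluster, and these $k$ markers are connected.

We claim that there are no further incidences. Form the bipartite graph that joins each item to its cluster in $C$, and each of the $k$ chosen items also to its second cluster. This graph is connected, and $Z$ is its only cycle. Suppose that some item lies in a further cell, and add the corresponding edge. If the edge is a chord of $Z$, it creates a cycle with fewer items. Otherwise it creates a cycle with an item outside $Z$. In both cases, summing the facet equations along the new cycle contradicts $(*)$. Hence $(\lambda,\gamma)$ is a certificate.

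Finally, any certificate at $\lambda$ induces $C$ and has cycle $Z$. Its boundary items provide tight arcs around $Z$ and away from $Z$, which reach every node from $i_0$. It therefore equals $(\lambda,\gamma)$. ∎

## 4 A Comparison between Steps and Moved Items

Let the sites move with velocity $v$, and let $\dot\gamma$ be the velocity that keeps the masses fixed. Set $V_{i\ell}(x)=x^Tv_{i\ell}-\dot\gamma_{i\ell}$. At a point $x$, the facet $F_{i\ell}$ has normal speed $|V_{i\ell}(x)|/\|s_{i\ell}\|$. The cell boundaries thus sweep over mass at the rate
$$\Psi(s,v,p)=\sum_{i<\ell}\int_{F_{i\ell}}|V_{i\ell}|\,dw.$$

**Theorem 2.** *Linear transitions have the following properties.*

1. *We have $\Phi\le\Psi\le\Phi^+$, and $\Phi<\Psi$ unless $\Psi=0$. In particular,*
$$\mathbb EN\le n\,\mathbb E_p\int_0^1\Psi(s(\lambda),v,p)\,d\lambda\le\mathbb EM.$$
2. *Let $c_\mu$ be the supremum of $\int_E\|x\|\rho\,d\mathcal H^{d-1}$ over all hyperplanes $E$. For every shape,*
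$$\mathbb EN\le c_\mu\, n\sum_{i<\ell}\int_0^1\frac{\|v_{i\ell}\|}{\|s_{i\ell}(\lambda)\|}\,d\lambda.$$
3. *Fix $s$, $v$ and positive masses $q$ with $\Psi(s,v,q)>0$, and let $\kappa/n\to q$. For the transition from $s$ to $s+\varepsilon v$, let $H$ be the number of items whose initial and target clusters differ. Then*
$$\lim_{\varepsilon\downarrow0}\ \lim_{n\to\infty}\frac{\mathbb EN}{\mathbb EH}=\frac{\Phi(s,v,q)}{\Psi(s,v,q)}<1.$$

*Proof.* The terms $\dot\gamma_{i\ell}$ cancel around a cycle, so $\operatorname{circ}(U)=|\sum_aV_{i_ai_{a+1}}(z_a)|$. The triangle inequality and (3) give $\Phi\le\Psi$. If $\Psi>0$, then a positive measure of tuples $U$ have a cycle of two markers on one facet at which $V_{i\ell}$ has the same nonzero sign. For these, the triangle inequality is strict.

Next, let $T$ have distribution $dT/\tau$. By (3),
$$\Phi^+=\int\mathbb E_T\operatorname{circ}(T+b)\,dw(b).$$
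The tree underlying $T$ is the random spanning tree with weights $w_{i\ell}$. Given this tree, its markers have the distributions $w|_{F_{i\ell}}/w_{i\ell}$.

Fix $b$, and consider the tree path between its two clusters. By Kirchhoff's theorem (Lyons and Peres 2016, Chapter 4), its expected net number of passages from $i$ to $\ell$ is an electrical current $w_{i\ell}(\vartheta_i-\vartheta_\ell)$, for some voltages $\vartheta$. The expected sum of $V$ along the path is therefore
$$\sum_i\vartheta_i\sum_{\ell\ne i}\int_{F_{i\ell}}V_{i\ell}\,dw,$$
which is zero by (1). Jensen's inequality gives $\mathbb E_T\operatorname{circ}(T+b)\ge|V(b)|$. Together with Theorem 1, this proves property 1.

Applying the triangle inequality and (3) directly to Definition 4 gives
$$\Phi\le\sum_{i<\ell}\int_{F_{i\ell}}|x^Tv_{i\ell}|\,dw\le c_\mu\sum_{i<\ell}\frac{\|v_{i\ell}\|}{\|s_{i\ell}\|}.$$
This proves property 2.

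The same bound, the continuity in Proposition 2, and the convergence of $\operatorname{Dir}(\kappa)$ to $q$ show that
$$\mathbb EN/n\to\int_0^\varepsilon\Phi(s+\lambda v,v,q)\,d\lambda=\varepsilon\Phi(s,v,q)+o(\varepsilon).$$
The law of large numbers holds uniformly over polyhedra with a bounded number of facets. So diagrams inducing the initial and target LSAs have masses tending to $q$. By Proposition 2, they converge to the diagrams $P$ and $P^\varepsilon$ with masses $q$. Hence $\mathbb EH/n\to\sum_{i\ne\ell}\mu(P_i\cap P_\ell^\varepsilon)$.

The points that switch between $i$ and $\ell$ lie within $O(\varepsilon)$ of the hyperplane $x^Ts_{i\ell}=\gamma_{i\ell}$. Over almost every point $x$ of this hyperplane, they form a layer of thickness $\varepsilon\mathbf 1_{F_{i\ell}}(x)|V_{i\ell}(x)|/\|s_{i\ell}\|+o(\varepsilon)$. By dominated convergence, the limit of $\mathbb EH/n$ is $\varepsilon\Psi(s,v,q)+o(\varepsilon)$. This proves property 3. ∎

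For two clusters, the ratio in property 3 is $\mathbb E|V-V'|/(2\mathbb E|V|)$, where $V$ and $V'$ belong to independent random markers. If $\mu$ is uniform on a planar convex body, then $V$ is uniform on a symmetric interval and the ratio is exactly $2/3$.

## 5 A Full Turn of the Sites

From now on, $K$ is the unit disk and $\mu$ is uniform. Let $J$ be the counterclockwise quarter turn. Positive scaling of the sites does not change an LSA. A full turn of the sites is therefore equivalent to the four linear transitions $s\to Js\to-s\to-Js\to s$. Let $N^\circ$ be their total number of steps, and let $W_2$ denote the quadratic Wasserstein distance.

**Definition 5 (Evenly Spread Sites).** For $\beta\ge1$, the pair $(s,\kappa)$ is *$\beta$-spread* if the sites lie in $K$, any two are at distance at least $h:=1/(\beta\sqrt k)$, and
$$W_2\Big(\mu,\sum_i\frac{\kappa_i}{n}\delta_{s_i}\Big)\le\frac\beta{\sqrt k}.$$

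The model example is the set of points of a fine square lattice in $K$, with equal cluster sizes.

**Theorem 3.** *Fix $\beta$. As $k\to\infty$,*
$$\mathbb EN^\circ=(1+o(1))\,n\ln k,$$
*uniformly over all $n\ge k$ and all $\beta$-spread pairs $(s,\kappa)$.*

For $k=n$, the number $N^\circ$ counts the vertices of the permutation polygon of Bhattacharjee et al. (2026). Their exact alignment algorithm solves a number of assignment problems proportional to this count. On these instances, it thus solves $\Theta(n\log n)$ of them in expectation.

We first express the step rate through effective resistances, and then estimate these from both sides.

### 5.1 Exchanges and Effective Resistance

Fix a diagram with positive masses. Let $\Gamma$ be the plane graph formed by its facets of positive length, with all points on $\partial K$ identified to a single *ground* node. For an edge $e=\{i,\ell\}$, let $S_e$ be the segment $[s_i,s_\ell]$ and let $\nu_e$ be a unit vector along it. The facet $F_e$ has direction $J\nu_e$. We write $|S_e|$ and $|F_e|$ for the lengths.

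We view $\Gamma$ as a network of wires in which $w$ measures resistance, so that $F_e$ has resistance $|F_e|/(\pi|S_e|)$. Let $R(z)$ be the effective resistance between $z\in\Gamma$ and the ground. Let $m$ be the measure that equals $|S_e|\,\mathcal H^1$ on each $F_e$.

The next lemma adapts the planar duality by which Kassel, Kenyon and Wu (2015) compute the mean area of the cycle in a random spanning unicycle.

**Lemma 2.** *We have $\Phi(s,Js,p)=\int_\Gamma R\,dm$. Consequently,*
$$\mathbb EN^\circ=2\pi n\,\mathbb E_p\int_\Gamma R\,dm. \tag{5}$$

*Proof.* The adjacency graph of the cells is the planar dual of $\Gamma$. So $k$ markers are connected exactly when cutting $\Gamma$ at them leaves two trees. Let $Y(U)$ be the tree that does not contain the ground. We claim that $\operatorname{circ}(U)=m(Y(U))$.

The $m$-measure of a subsegment of $F_e$ is the sum of $|S_e|\,x^To$ over its two ends $x$, where $o$ is the outward unit tangent. Sum this over the segments of $Y(U)$. At a vertex of $\Gamma$ the terms cancel, because the vectors $|S_e|o$ are the rotated sides of a closed polygon of sites. They also cancel at a marker with both sides in $Y(U)$.

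The markers on the cycle remain. Joining them through the cells gives a simple closed curve with $Y(U)$ on one side. So at these markers $|S_e|o=\pm Js_{i_ai_{a+1}}$, with the same sign for all $a$. This proves the claim, and hence
$$\Phi(s,Js,p)=\int_\Gamma\frac1\tau\int\mathbf 1\{z\in Y(U)\}\,dU\,dm(z).$$

Subdivide $\Gamma$ at $z$. The inner integral is a sum over the two-component spanning forests that separate $z$ from the ground. Each contributes the product of the resistances of its omitted edges. By duality, $\tau$ is the same sum over spanning trees. The quotient is Kirchhoff's formula for $R(z)$.

Finally, $\Phi$ is unchanged by a common scaling or rotation of $s$ and $v$. It is also unchanged by adding a multiple of $s$ to $v$, by the facet equations. The step rate per unit angle is therefore constant during the turn, and Theorem 1 gives (5). ∎

As a check, take $k=n$ collinear sites. The facets are $n-1$ parallel chords, and a chord of length $a$ contributes $a^2/(6\pi)$ to $\int R\,dm$. Under $\operatorname{Dir}(1,\dots,1)$, the chords are distributed as those through $n-1$ independent points of $\mu$, so $\mathbb Ea^2=3$. Formula (5) returns $n(n-1)$, the known count.

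### 5.2 Two Estimates

Let $u(x)=\max_i(x^Ts_i-\gamma_i)$ belong to the diagram with masses $p\sim\operatorname{Dir}(\kappa)$. Individual cells may be thin or far from their sites, so we only use information in mean square.

**Lemma 3.** *Fix $0<\varepsilon<1$, and let $(s,\kappa)$ be $\beta$-spread. For large $k$, there is an event $\mathcal E$ of probability at least $1-k^{-2}$ on which there is a convex $C^2$ function $\varphi$ on $\mathbb R^2$ with $\nabla\varphi(K)=K$ and $D^2\varphi=I+o(1)$ uniformly. The quantity $\omega^2=\int_K\|\nabla u-\nabla\varphi\|^2dx$ satisfies*
$$\mathbb E[\mathbf 1_{\mathcal E}\,\omega^2]\le C_\beta\,\varepsilon\,\frac{\ln k}{k}.$$

We prove this in Appendix A. For the second estimate, write $\operatorname{cof}B=JBJ^T$ and $A:B=\operatorname{tr}(AB)$ for symmetric $2\times2$ matrices. Second derivatives of convex functions are understood as measures.

**Lemma 4.** *Let $0<r<1/2$. Let $0\le\chi\le1$ be smooth and supported in $2K$, with $\|\nabla\chi\|\le2r^{-2/3}$. Let $A$ be a smooth positive semidefinite matrix field supported in $4K$, with $\|D^jA(\xi)\|\le c(\|\xi\|+r)^{-2-j}$ for $j=0,1,2$. For convex $g:\mathbb R^2\to\mathbb R$, set*
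$$\mathcal I(g)=\iint\chi(y)\chi(y')\,A(y'-y):\operatorname{cof}D^2g(dy')\ \Delta g(dy).$$
*If $g_0$ is $C^2$ with $0\preceq D^2g_0\preceq aI$ and $a\le2$, then*
$$\mathcal I(g)\le2a^2\int\chi\int\operatorname{tr}A+C_c\Big(1+r^{-2}\int_{\operatorname{supp}\chi}\|\nabla g-\nabla g_0\|^2\Big).$$

*Proof.* The $L^1$ norms of $A$, $DA$ and $D^2A$ are $O(\ln(1/r))$, $O(r^{-1})$ and $O(r^{-2})$. So the first derivatives of $\chi(y)\chi(y')A(y'-y)$ are dominated by a function of $y'-y$ with integral $O(r^{-1})$. Its mixed derivatives in $y$ and $y'$ are dominated by one with integral $O(r^{-2})$.

Expand the quadratic form $\mathcal I$ using $g=g_0+(g-g_0)$, and let $E^2$ denote the last integral in the statement. The term containing only $g_0$ is at most $2a^2\int\chi\int\operatorname{tr}A$. In the other terms, integrate by parts once in each variable in which $g-g_0$ occurs. By Young's convolution inequality, the two cross terms are $O(E/r)$ and the last term is $O(E^2/r^2)$. ∎

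### 5.3 The Resistance of a Random Diagram

*Proof of Theorem 3.* By (5), we have to show that
$$\mathbb E_p\int_\Gamma R\,dm=(1+o(1))\frac{\ln k}{2\pi}.$$
Fix $\varepsilon$ and use the notation of Lemma 3. We bound $R$ from below by a test voltage and from above by a test flow (Lyons and Peres 2016, Chapter 2).

**Lower bound.** In the interior of $K$, the gradient of $u$ jumps by $\pm|S_e|\nu_e$ across $F_e$. Thus
$$\Delta u=m,\qquad \operatorname{cof}D^2u=(J\nu_e)(J\nu_e)^T\,m. \tag{6}$$
Set $r=k^{-1/2}\ln k$. By Lemma 3 and Markov's inequality, with probability $1-o(1)$ the event $\mathcal E$ holds and $\omega\le r$. Assume that this is the case.

Fix a small $\theta>0$. Let $f(\xi)$ be $-\frac12\ln(\|\xi\|^2+r^2)$, multiplied by a fixed smooth cutoff that is $1$ near the origin and supported in $\theta K$. Then
$$f(0)=\ln(1/r),\qquad\int\|\nabla f\|^2=2\pi\ln(1/r)+O_\theta(1).$$
For $z\in\Gamma_\theta:=\Gamma\cap(1-2\theta)K$, the function $f(\cdot-z)$ vanishes at the ground. Dirichlet's principle gives $R(z)\ge f(0)^2/\mathcal D(z)$, where
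$$\mathcal D(z)=\pi\int_\Gamma\big((J\nu_e)^T\nabla f(x-z)\big)^2dm(x).$$

Apply Lemma 4 with $A=\nabla f\,\nabla f^T$, $g=u$, $g_0=\varphi$, and a fixed $\chi$ that is $1$ on $(1-\theta)K$ and supported in the interior of $K$. By (6),
$$\int_{\Gamma_\theta}\mathcal D\,dm\le\pi\,\mathcal I(u)\le(1+o(1))\,4\pi^3\ln(1/r).$$
Let $0\le\chi_1\le1$ be a fixed cutoff that is $1$ on $(1-3\theta)K$ and supported in $(1-2\theta)K$. Then
$$m(\Gamma_\theta)\ge\int\chi_1\Delta\varphi-\int\nabla\chi_1^T(\nabla u-\nabla\varphi)\ge2\pi(1-3\theta)^2-o(1).$$
The Cauchy–Schwarz inequality now yields
$$\int_\Gamma R\,dm\ge\frac{f(0)^2\,m(\Gamma_\theta)^2}{\int_{\Gamma_\theta}\mathcal D\,dm}\ge\big((1-3\theta)^4-o(1)\big)\frac{\ln k}{2\pi}.$$
As $\theta$ is arbitrary, the lower bound follows.

**A test flow.** The subdifferentials of $u$ form a polyhedral subdivision of the convex hull of the sites. The segments $S_e$ are edges of this subdivision. For a vertex $x$ of $\Gamma$ other than the ground, the segments belonging to the facets at $x$ bound the convex polygon $\partial u(x)$.

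Let $z$ and $y$ be relative interior points of $F_{e_0}$ and $S_{e_0}$. Let $\alpha_e(y)\in[0,\pi]$ be the angle under which $S_e$ is seen from $y$, so that $\alpha_{e_0}(y)=\pi$. Send flow $1/2$ from $z$ to each end of $F_{e_0}$. Out of a vertex $x$, send along each $e\ne e_0$ the flow $\pm\alpha_e(y)/(2\pi)$. The sign is that of the change of the angle about $y$ when $S_e$ is traversed counterclockwise around $\partial u(x)$. Other facets, which have both ends at the ground, carry no flow.

Adjacent polygons traverse their common side in opposite directions, so the flow is well defined. The signed angles around $\partial u(x)$ sum to $0$, unless $S_{e_0}$ is one of its sides. In that case the other sides sum to $\pi$. We have therefore constructed a unit flow from $z$ to the ground, and Thomson's principle gives
$$R(z)\le\frac1{4\pi^3}\sum_e|F_e|\frac{\alpha_e(y)^2}{|S_e|}. \tag{7}$$

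Fix a smooth $0\le\zeta\le1$ that is $1$ on $K$ and supported in $2K$, and set
$$A(\xi)=\zeta(\xi/2)\big(1-\zeta(2\xi/h)\big)\frac{(J\xi)(J\xi)^T}{\|\xi\|^4}+\frac{\pi^2}{h^2}\,\zeta\big(\xi/(2h)\big)\,I.$$
This field satisfies the assumptions of Lemma 4 with $r=h$, and $\int\operatorname{tr}A=2\pi\ln(1/h)+O(1)$. We claim that
$$\frac{\alpha_e(y)^2}{|S_e|}\le\int_{S_e}\nu_e^TA(y'-y)\nu_e\,d\mathcal H^1(y'). \tag{8}$$
If $S_e$ stays at distance at least $h$ from $y$, this is the Cauchy–Schwarz inequality, since the gradient of the angle is $J\xi/\|\xi\|^2$. Otherwise, as $|S_e|\ge h$, a part of $S_e$ of length at least $h$ lies within distance $2h$ of $y$. The right-hand side is then at least $\pi^2/h$, and the left-hand side is at most $\pi^2/h$.

Now let $u^*(y)=\max_{x\in K}(x^Ty-u(x))$. For $y\in S_e$, every point of $F_e$ is a maximizer. So the gradient of $u^*$ jumps by at least $|F_e|$ across $S_e$, and
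$$\Delta u^*\ge\sum_e|F_e|\,\mathcal H^1|_{S_e},\qquad\operatorname{cof}D^2u^*\succeq\sum_e|F_e|\,\nu_e\nu_e^T\,\mathcal H^1|_{S_e}.$$
Let $\eta=h^{2/3}$, and choose $\chi$ as in Lemma 4, equal to $1$ on $K$ and supported in $(1+\eta)K$. Average (7) over $y\in S_{e_0}$, integrate over $z$ with respect to $m$, and use (8). We obtain
$$\int_\Gamma R\,dm\le\frac{\mathcal I(u^*)}{4\pi^3}. \tag{9}$$

**The gradient of $u^*$.** On $\mathcal E$, let $\varphi^*$ be the Legendre transform of $\varphi$. We show that
$$\int_{(1+\eta)K}\|\nabla u^*-\nabla\varphi^*\|^2\le C(\omega^2+h^2). \tag{10}$$
Take $y\in(1+\eta)K$ at which $u^*$ is differentiable. Put $x=\nabla u^*(y)\in K$, $x_0=\nabla\varphi^*(y)$ and $D=\|x-x_0\|\le3$. The points $y\notin K$ with $D<100\eta$ contribute $O(\eta^3)=O(h^2)$ to (10).

For every other $y$, the midpoint of $x$ and $x_0$ is within $D/100$ of $K$. Indeed, $x_0$ lies in $K$ if $y$ does, and is always within $2\eta$ of $K$. So the points $x'\in K$ within $D/10$ of the midpoint have area at least a constant times $D^2$. For almost all of them, monotonicity gives $(\nabla u(x')-y)^T(x'-x)\ge0$. Using $y=\nabla\varphi(x_0)$ and $\|D^2\varphi-I\|\le1/2$, we get
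$$(\nabla u(x')-\nabla\varphi(x'))^T(x'-x)\ge(x_0-x')^T(x'-x)-\tfrac12(0.6D)^2\ge0.06D^2.$$
Hence $\|\nabla u(x')-\nabla\varphi(x')\|\ge D/10$.

It follows that $D$ is at most a constant times the Hardy–Littlewood maximal function of $\mathbf 1_K\|\nabla u-\nabla\varphi\|$ at $x_0$. The maximal operator is bounded on $L^2$, and $y\mapsto x_0$ is bi-Lipschitz. This proves (10).

**Upper bound.** On $\mathcal E$, Lemma 4 with $g_0=\varphi^*$, together with (9) and (10), gives
$$\int_\Gamma R\,dm\le(1+o(1))\frac{\ln(1/h)}\pi+C\Big(1+\frac{\omega^2}{h^2}\Big).$$
Outside $\mathcal E$, we use $g_0=\|y\|^2/2$ and $\nabla u^*\in K$ to get the bound $O(h^{-2})=O_\beta(k)$. Taking expectations and applying Lemma 3,
$$\mathbb E_p\int_\Gamma R\,dm\le\big(1+O_\beta(\varepsilon)+o(1)\big)\frac{\ln k}{2\pi}.$$
All estimates are uniform in $n$, $s$ and $\kappa$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

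## 6 Conclusion

We expressed the expected length of a linear transition through spanning trees of power diagrams, and evaluated it asymptotically for rotations. Several questions remain.

First, our results concern expectations. We have not shown that the number of steps is concentrated. Further, property 3 of Theorem 2 covers only short transitions. It would be useful to know for which distributions $\mathbb EN\le\mathbb EH$ holds for long ones.

Second, we kept the shape fixed. For different initial and target shapes, Borgwardt et al. let the cluster sizes vary between bounds, and steps may also be exchanges along paths. We expect spanning forests to replace spanning trees in that setting.

Finally, Theorem 3 uses a minimum distance between sites, so it does not cover two independent random samples. It also leaves open the number of reassignments during a turn. If long exchanges behave like planar loop-erased random walks, then $\Phi^+$ should have order $k^{5/8}$. We state this only as a conjecture.

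## Appendix A: A smooth approximation of the random diagram

We prove Lemma 3. Separating low and high frequencies follows the approach to random matching of Ambrosio, Stra and Trevisan (2019) and Ambrosio, Glaudo and Trevisan (2019). The final stability argument is in the spirit of Gigli (2011).

Let $\psi_0=1,\psi_1,\dots$ be the Neumann eigenfunctions of the disk, orthonormal in $L^2(\mu)$, with eigenvalues $\Lambda_j$. Weyl's law, the heat kernel bound, and elliptic regularity give, for $j\ge1$,
$$\Lambda_j\asymp j,\qquad\sum_{i\le j}\psi_i(x)^2\le Cj,\qquad\|\psi_j\|_{C^1}\le Cj^2.$$

**Smoothing.** Let $Q_1,\dots,Q_k$ be the cells of the diagram with sites $s$ and masses $q=\kappa/n$. Set $f=\sum_i(p_i/q_i)\mathbf 1_{Q_i}$ and $\delta_p=\sum_ip_i\delta_{s_i}$. Sending $Q_i$ to $s_i$, and using $\mathbb Ep=q$, gives
$$\mathbb EW_2^2(f\mu,\delta_p)\le\beta^2/k. \tag{11}$$

Let $\Pi$ be the orthogonal projection onto the functions that are constant on each $Q_i$. The covariance matrix of $\operatorname{Dir}(\kappa)$ is $(\operatorname{diag}q-qq^T)/(n+1)$. So for every $g$ of $\mu$-mean zero, $\int fg\,d\mu$ has mean zero and variance $\|\Pi g\|^2/(n+1)$.

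Put $c_j=\int f\psi_j\,d\mu$, $j_0=\lceil k^{1-\varepsilon}\rceil$, and $\sigma=\sum_{j\le j_0}c_j\psi_j$. The numbers $\|\Pi\psi_j\|^2$ are at most $1$ and sum to $k$. As $n\ge k$, for large $k$ we have
$$\mathbb E\sum_{j>j_0}\frac{c_j^2}{\Lambda_j}\le\frac Cn\sum_{j=j_0+1}^{j_0+k}\frac1j\le C\varepsilon\frac{\ln k}k. \tag{12}$$

For fixed $x$, the variable $\sigma(x)-1$ has mean zero and variance at most $Cj_0/n\le Ck^{-\varepsilon}$. It is an affine function of $p$, whose density is log-concave because all $\kappa_i\ge1$. Log-concave variables have exponential tails on the scale of their standard deviation (Lovász and Vempala 2007). Hence
$$\Pr\big(|\sigma(x)-1|>k^{-\varepsilon/4}\big)\le C\exp(-ck^{\varepsilon/4}).$$
Further, $\sigma$ is always $Ck^5$-Lipschitz. A union bound over a net of polynomial size shows that
$$\mathcal E=\{\|\sigma-1\|_\infty\le2k^{-\varepsilon/4}\}$$
has probability at least $1-k^{-2}$ for large $k$. On $\mathcal E$, interpolation with the Lipschitz bound gives $\|\sigma-1\|_{C^\alpha}=o(1)$ for $\alpha=\varepsilon/40$.

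**The function $\varphi$.** Consider the map
$$(g,a)\mapsto\Big(e^a\det D^2g,\ \tfrac12(\|\nabla g\|^2-1)\big|_{\partial K}\Big)$$
from $(C^{2,\alpha}(K)/\mathbb R)\times\mathbb R$ to $C^\alpha(K)\times C^{1,\alpha}(\partial K)$. Its derivative at $(\|y\|^2/2,0)$ is $(\dot g,\dot a)\mapsto(\Delta\dot g+\dot a,\partial_\nu\dot g)$. This is an isomorphism by Schauder theory for the Neumann problem.

On $\mathcal E$, the inverse function theorem provides a preimage $(g,a)$ of $(\sigma,0)$ with $g-\|y\|^2/2=o(1)$ in $C^{2,\alpha}(K)$. Extend this difference to $\mathbb R^2$ with $C^2$ norm $o(1)$. Then $\nabla g$ is a diffeomorphism of the plane that preserves the unit circle, and hence $K$. Comparing areas gives $a=0$. Let $\varphi$ be the Legendre transform of $g$. Then $D^2\varphi=I+o(1)$, $\nabla\varphi(K)=K$, and $\nabla\varphi$ transports $\mu$ to $\sigma\mu$.

**Stability.** For large $k$, the function $G(x,y)=\varphi(x)+\varphi^*(y)-x^Ty$ satisfies
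$$\tfrac14\|y-\nabla\varphi(x)\|^2\le G(x,y)\le\|y-\nabla\varphi(x)\|^2.$$
By Proposition 1, the transport $\nabla u$ minimizes the integral of $G$ among all couplings of $\mu$ and $\delta_p$. Compare it with $\nabla\varphi$ followed by an optimal transport from $\sigma\mu$ to $\delta_p$. This gives
$$\omega^2/\pi\le4W_2^2(\sigma\mu,\delta_p)\le8W_2^2(\sigma\mu,f\mu)+8W_2^2(f\mu,\delta_p).$$

Peyre (2018) proved that
$$W_2(\mu_0,\mu_1)\le2\sup\Big\{\int g\,d(\mu_1-\mu_0):\int\|\nabla g\|^2d\mu_0\le1\Big\}.$$
As $\sigma\ge1/2$ on $\mathcal E$, it follows that $W_2^2(\sigma\mu,f\mu)\le8\sum_{j>j_0}c_j^2/\Lambda_j$. Together with (11) and (12), this proves Lemma 3. ∎
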